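# ANTI-BLOCKING POLYHEDRA OF GRAPHS WITHOUT LONG HOLES

Claude

*Autonomous unpublished manuscript*

## PREFACE

To treat a combinatorial problem by linear programming, one needs linear inequalities for the convex hull of its solutions. There are often far too many to list, but auxiliary variables may bring the number down. This paper gives a general way of finding such variables, and applies it to selection and covering problems in graphs that have no long chordless cycles.

## SUMMARY

Let G be a graph on n vertices that has no induced cycle of length at least five, or has no induced path on five vertices. Fix an integer k and a finite-state graph property Π, for instance one definable in counting monadic second-order logic. Consider the vertex sets that induce a subgraph with treewidth less than k and with property Π.

It is shown that the convex hull of these sets is the projection of a linear system of polynomial size, which can be written down in polynomial time. If the family is closed under subsets and contains all singletons, the same holds for its anti-blocking polyhedron. Stable sets and induced forests are special cases. The graph need not be perfect.

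The result follows from a theorem valid for every graph. Any family of m containers for the potential maximal cliques can be converted into an ordinary dynamic program with O(m²n^{k+3}) rules that generates exactly the required sets.

## 1. INTRODUCTION

Let 𝒮 be a family of subsets of an n-set V, closed under subsets and containing all singletons, and let A be its incidence matrix. Fulkerson [9] pairs the polyhedron

(1.1) $\mathcal B=\{b\in R^n_+ \mid Ab\le 1\}$

with its anti-blocker

(1.2) $\overline{\mathcal B}=\{x\in R^n_+ \mid x\cdot b\le 1 \text{ for all } b\in\mathcal B\}$,

and shows that $\overline{\mathcal B}$ is the convex hull of the rows of A [9, Theorem 2.3]. The pair governs the covering program

(1.3) $yA\ge w,\quad y\ge 0,\quad \min 1\cdot y$.

For the cliques of a graph he determines the pair when the graph or its complement is a rigid-circuit (chordal) graph or a comparability graph. He points out that no satisfactory description is available in general.

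One may ask instead for an *extended formulation*: a linear system, in additional variables, that projects onto the polyhedron. Its *size* is its number of inequalities. For stable sets in arbitrary graphs, superpolynomial size is unavoidable [7]. Yannakakis [16] obtained polynomial size for comparability graphs and size n^{O(log n)} for perfect graphs. Formulations based on decomposition theorems appear in [5, 10], and [11] treats monadic second-order properties when the whole graph has bounded treewidth.

A *long hole* is an induced cycle of length at least five. Graphs without long holes include the chordal graphs, their complements, and the complements of comparability graphs. They need not be perfect, and they may have exponentially many minimal separators. For this last reason the dynamic program of Bouchitté and Todinca [2], extended to finite-state properties by Fomin, Todinca and Villanger [8], can have exponential size on them.

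Abrishami, Chudnovsky, Pilipczuk, Rzążewski and Seymour [1] overcame this by replacing the sets used in that program with polynomially many supersets, called *containers*. They find a heaviest induced subgraph of treewidth less than k in polynomial time. The regions cut out by different containers are not nested, however. Their algorithm therefore stores particular solutions and cuts them down to fit new regions. It is not a recursion that generates the family of all solutions, and it does not supply a linear system. Additional logical properties were handled in [3] for graphs with no induced six-vertex path, where the solutions have bounded treedepth.

We show that containers can always be made to yield such a recursion (Theorem 4.1). The main step is to enlarge each region cut out by a container until its boundary is again a minimal separator, and to prove that the maximal enlarged regions are disjoint and mutually nonadjacent (Theorem 3.2). With the containers of [1], this gives the formulations stated in the Summary (Theorem 4.2). Sec. 2 explains the passage from a recursion to a linear system, which is due to Martin, Rardin and Campbell [14]. Sec. 5 contains examples.

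Two limitations should be stated. The polynomials have large degree, inherited from [1]. Also, nothing here settles Yannakakis's question whether every perfect graph has a formulation of polynomial size.

## 2. SCHEMES AND THE ANTI-BLOCKING RELATION

A *scheme* on V consists of states and rules.

- The *states* form a finite linearly ordered set, whose last member o is the *root*. Each state s has a *scope* W_s ⊆ V.
- A *rule* ρ has a *head* h(ρ), which is a state; a possibly empty set c(ρ) of earlier states, its *children*; and a set T_ρ ⊆ V. The set T_ρ and the scopes of the children must be pairwise disjoint subsets of the scope of the head.

A state s *generates* a set X if, for some rule ρ with head s, X is the union of T_ρ and one set generated by each child of ρ. The scheme generates the sets generated by o.

We may delete every state that generates nothing, together with the rules that mention it. In this section we assume that this has been done and that o remains.

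Write χ^T for the incidence vector of T. Consider the following system in variables f_ρ ≥ 0 and x, where λ ≥ 0 is a parameter:

(2.1) $\displaystyle\sum_{\rho:\,h(\rho)=s}f_\rho-\sum_{\rho:\,s\in c(\rho)}f_\rho=\begin{cases}\lambda,&s=o,\\0,&s\ne o,\end{cases}\qquad x=\sum_\rho f_\rho\,\chi^{T_\rho}.$

Consider also, in variables π_s and b, the system

(2.2) $\displaystyle \pi_{h(\rho)}\ \ge\ b\cdot\chi^{T_\rho}+\sum_{s\in c(\rho)}\pi_s\qquad\text{for all rules }\rho.$

**THEOREM 2.1** (essentially [14]). *Suppose a scheme generates the family 𝒮. For λ = 1, the projection of (2.1) on x is the convex hull of the vectors χ^X, X ∈ 𝒮.*

*If 𝒮 is closed under subsets and contains all singletons, this projection is $\overline{\mathcal B}$. In that case $\mathcal B$ is the set of b ≥ 0 for which (2.2) has a solution with π_o ≤ 1. The value of (1.3) is the least λ for which (2.1) has a solution with x ≥ w.*

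**Proof.** Suppose s generates X. Then χ^X arises from a solution of (2.1) with λ = 1 and with s in the role of o. This follows by induction: add the solutions for the children, and add 1 to the variable of the rule used. Hence the projection contains the convex hull.

For any b ∈ R^n, let π*_s be the greatest b-weight of a set generated by s. Then π* satisfies (2.2), and by induction every solution of (2.2) has π ≥ π*. For any solution of (2.1),

(2.3) $\displaystyle b\cdot x\le\sum_\rho f_\rho\Big(\pi^*_{h(\rho)}-\sum_{s\in c(\rho)}\pi^*_s\Big)=\lambda\pi^*_o .$

Since b is arbitrary, x lies in λ times the convex hull. This proves the first assertion, and also the assertion about (1.3).

Finally, a vector b ≥ 0 belongs to $\mathcal B$ exactly when π*_o ≤ 1. The convex hull equals $\overline{\mathcal B}$ by [9, Theorem 2.3]. ∎

Thus a single scheme describes both members of an anti-blocking pair. It also finds a member of 𝒮 of greatest weight, through the evaluation of π* in the order of the states.

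## 3. BLOCKS AND CONTAINERS

Let G be a graph on the nonempty set V. For X ⊆ V, let N(X) be the set of vertices outside X that have a neighbor in X, and put N[X] = X ∪ N(X). Two sets are *apart* if they are disjoint and no edge joins them. Components are regarded as vertex sets.

A *triangulation* of a graph is a chordal supergraph on the same vertices. A graph has treewidth less than k exactly when it has a triangulation with no clique of more than k vertices.

A *potential maximal clique* of G is a maximal clique of some inclusion-minimal triangulation of G. By [2], such a set Ω has two properties:

- no component D′ of G − Ω has N(D′) = Ω;
- any two nonadjacent vertices of Ω have neighbors in a common component of G − Ω.

We use these in the following form.

(3.1) *If D′ is a component of G − Ω, then Ω∖N(D′) is nonempty and lies in a single component R of G − N(D′). Moreover R ≠ D′ and N(R) = N(D′).*

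To see this, take y ∈ Ω∖N(D′), and let R be the component of G − N(D′) containing y. Every component of G − Ω adjacent to y lies in R. The second property therefore gives Ω ⊆ N[R]. Since N(R) ⊆ N(D′), (3.1) follows.

A family 𝒦 of subsets of V is a *family of k-containers* if it meets the following requirement. For every potential maximal clique Ω, and every F ⊆ V such that G[F] has treewidth less than k, some K ∈ 𝒦 satisfies

(3.2) Ω ⊆ K and K ∩ F = Ω ∩ F.

For an illustration, take two cliques of size p joined by a perfect matching. This graph has no long hole, and it has exponentially many minimal separators. Its stable sets have at most two vertices, so the sets V∖J with |J| ≤ 2 form a family of 1-containers.

A *block* is a nonempty connected set D for which there is a nonempty connected set R, apart from D, with N(R) = N(D).

Containers give rise to blocks as follows. Let K ∈ 𝒦, let C be a component of G − K, and let R be a component of G − N[C]. Then C avoids N[R]. Let E(C,R) be the component of G − N[R] that contains C. Every vertex of N(R) has a neighbor in C, and so

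(3.3) N(E(C,R)) = N(R) ⊆ N(C) ⊆ K.

Hence E(C,R) is a block. Let 𝒟 consist of all these blocks together with V. Then

(3.4) |𝒟| ≤ n²|𝒦| + 1.

The first theorem allows a potential maximal clique to be chosen afresh inside any block. It is a variant of the lemmas on compatible triangulations in [8, 13].

**THEOREM 3.1.** *Let D be a block or the set V. Let X ⊆ D, P ⊆ N(D), and F = X ∪ P. Let H be a triangulation of G[F] in which P is a clique. Then G has a potential maximal clique Ω such that*

(3.5) N(D) ⊆ Ω ⊆ N[D] and Ω ∩ D ≠ ∅,

*and such that Ω ∩ F is a clique of H.*

**Proof.** Form a graph G⁺ on V as follows. Take the edges of H, join each vertex of N[D]∖F to all other vertices of N[D], and join all pairs in V∖D. This graph contains G. Since F∖D = P is a clique of H, we have G⁺[F] = H.

The graph G⁺[N[D]] is H with universal vertices added, and so is chordal. The graph G⁺[V∖D] is complete. These two graphs meet in the clique N(D), and their union is G⁺. Hence G⁺ is chordal.

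Let T be a minimal triangulation of G contained in G⁺. In T, no vertex of D has a neighbor outside N[D]. If D = V, any maximal clique of T will serve. Suppose then that D is a block, with R as in the definition.

The set N(D) is a clique of T. For if two of its vertices were nonadjacent in T, shortest paths joining them through D and through R would form a chordless cycle of length at least four.

Choose v ∈ D with as many T-neighbors in N(D) as possible. Suppose that some z ∈ N(D) is not one of them. Take a shortest path v = v₀, …, v_j, z in T with all v_i ∈ D. Let z′ ∈ N(D) be adjacent to v, and let v_i be its last neighbor among v₀, …, v_j. If i < j, then z′, v_i, …, v_j, z is a chordless cycle of length at least four. So z′ is adjacent to v_j. Thus v_j has more neighbors in N(D) than v has, a contradiction.

Hence N(D) ∪ {v} is a clique of T. Extend it to a maximal clique Ω. Then (3.5) holds, and Ω ∩ F is a clique of G⁺[F] = H. ∎

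Let D ∈ 𝒟, K ∈ 𝒦 and Q ⊆ V. A *division* for (D,K,Q) is a possibly empty list E₁, …, E_t of members of 𝒟 such that

(3.6) each E_j is a proper subset of D and is disjoint from Q;

(3.7) the sets E_j are pairwise apart;

(3.8) D∖K ⊆ E₁ ∪ … ∪ E_t.

No potential maximal clique is mentioned in this definition. One division can therefore serve for all the potential maximal cliques that K stands for.

**THEOREM 3.2.** *Let D ∈ 𝒟, K ∈ 𝒦 and Q ⊆ V. Suppose some potential maximal clique Ω satisfies (3.5) and Q ⊆ Ω ⊆ K. Then (D,K,Q) has a division. A division can be found in time polynomial in n and |𝒦|, without knowledge of Ω.*

**Proof.** If D ⊆ K, take the empty list. Otherwise let D₁, …, D_s be the components of G − Ω that meet D∖K. By (3.5), each lies in D∖Ω and is a proper subset of D. Every component of G − K that meets D lies in one of them.

Number the D_i so that N(D₁) is inclusion-maximal among the sets N(D_i). By (3.1) we may choose x ∈ Ω∖N(D₁). Let R₁ be the component of G − N(D₁) containing x. For i > 1, let R_i be the component of G − N(D_i) containing D₁. We claim that

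(3.9) R_i ≠ D_i and N(R_i) = N(D_i), i = 1, …, s.

For i = 1 this is (3.1). Let i > 1. If N(D_i) = N(D₁), then R_i = D₁ and the claim holds. Otherwise, by maximality, D₁ has a neighbor in Ω∖N(D_i), and (3.1) applies again.

Let C ⊆ D_i be a component of G − K. Since N[C] ⊆ N[D_i], the set R_i lies in a component R(C) of G − N[C]. Put E(C) = E(C,R(C)), a member of 𝒟. By (3.9), N(D_i) ⊆ N[R(C)]. So the connected set E(C) avoids N(D_i), and

(3.10) C ⊆ E(C) ⊆ D_i.

Now let C and C′ be components of G − K in the same D_i. We first show that

(3.11) if C′ meets E(C), then E(C′) ⊆ E(C).

By (3.3), N(E(C)) ⊆ K, so C′ ⊆ E(C). Since R(C) is apart from E(C), it avoids N[C′]. It is connected and contains R_i, and hence R(C) ⊆ R(C′). Thus E(C′) is a connected set that avoids N[R(C)] and meets E(C). This proves (3.11).

Suppose next that C′ does not meet E(C), and that C does not meet E(C′). By (3.3), C′ then avoids N[E(C)], and C avoids N[E(C′)]. We claim that E(C) and E(C′) are apart.

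If not, the connected set E(C′) has vertices both inside and outside N[E(C)]. It therefore contains a vertex of N(E(C)). By (3.3) this vertex has a neighbor in C. So C meets N[E(C′)], a contradiction.

Sets lying in different D_i are apart. Hence any two of the sets E(C) are nested or apart. By (3.10), the distinct maximal ones satisfy (3.6)–(3.8). This proves existence.

It remains to find a division. For a vertex y, let R_y(C) be the component of G − N[C] containing y, with R_y(C) = ∅ if y ∈ N[C]. For vertices y and z, let E_{yz}(C) be the component containing C in

G − N[R_y(C)] − N[R_z(C)].

For each pair y, z, list the maximal sets E_{yz}(C), as C ranges over the components of G − K that meet D, and test whether the list is a division. We show that some pair succeeds.

Among the components C ⊆ D₁ of G − K, choose C₁ with E(C₁) maximal, and choose r ∈ C₁. Then R(C) = R_x(C) for C ⊆ D₁, and R(C) = R_r(C) for the other C. In particular, E_{xr}(C) ⊆ E(C) in every case.

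If y ∉ E(C), then R_y(C) is apart from E(C). Indeed, R_y(C) is either empty, or is a connected set that contains y and avoids N(C) ⊇ N(E(C)).

Now x ∈ Ω lies in no E(C). Hence E_{xr}(C) = E(C) whenever r ∉ E(C). The same equality holds for C = C₁, because R_r(C₁) = ∅. In the remaining case r ∈ E(C), so C ⊆ D₁, and (3.11) and maximality give E(C) = E(C₁). Thus the maximal sets E_{xr}(C) are exactly the maximal sets E(C). ∎

The enlarged sets E(C) may contain vertices of K, and this does no harm. What matters is that they are blocks, so that Theorem 3.1 applies to them, and that they are described without reference to D.

## 4. FROM CONTAINERS TO POLYHEDRA

Fix k ≥ 1 and a graph property Π. A *terminal graph* is a graph with an ordered list of at most k distinct vertices, its terminals. Two terminal graphs have the same *type* if

- their terminals induce the same labeled graph, and
- whenever one and the same graph is glued to each along the terminals, both results have Π or neither does.

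We call Π *finite-state* if there are finitely many types. Every property definable in counting monadic second-order logic, with quantification over vertex sets and edge sets, is finite-state (Courcelle [6]).

Three facts follow directly from the definition. First, if some terminals are made ordinary vertices, the new type is determined by the old type and the positions of these terminals. Second, if one terminal graph is glued along all its terminals to specified terminals of another, the type of the result, with the terminals of the latter, is determined by the two types. Third, the type of a graph with no terminals determines whether it has Π. The corresponding tables are finite and depend only on k and Π. Subsets of V are ordered by a fixed order on V.

Let 𝒮(G) be the family of sets X ⊆ V such that G[X] has treewidth less than k and has Π.

**THEOREM 4.1.** *Fix k and a finite-state property Π. Let G be any graph on n vertices, and let 𝒦 be a family of k-containers for G. Then 𝒮(G) is generated by a scheme with O(|𝒦|²n^{k+3}) states and rules. Given G and 𝒦, the scheme can be constructed in time polynomial in n and |𝒦|.*

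**Proof.** We first describe the states and rules.

There is a *principal state* (D,P,τ), with scope D, for each D ∈ 𝒟, each P ⊆ N(D) with |P| ≤ k, and each type τ whose terminals induce G[P].

Consider each triple θ = (D,K,Q) with D ∈ 𝒟, K ∈ 𝒦, Q ⊆ N[D] and |Q| ≤ k. Run the search of Theorem 3.2. If it fails, discard θ. Otherwise fix the division E₁, …, E_t that it finds, and put P_j = Q ∩ N(E_j). Introduce an *auxiliary state* (θ,j,σ), with scope E₁ ∪ … ∪ E_j, for each j = 0, …, t and each type σ whose terminals induce G[Q].

There is also a root o, with scope V. The rules are these.

(a) Head (θ,0,σ), no children, and T = ∅, where σ is the type of G[Q] with terminals Q.

(b) Head (θ,j,σ), children (θ,j−1,σ′) and (E_j,P_j,τ), and T = ∅, whenever j ≥ 1 and gluing τ to σ′ along P_j gives σ.

(c) Head (D,Q∖D,τ), the single child (θ,t,σ), and T = Q ∩ D, whenever making the terminals in Q ∩ D ordinary turns σ into τ.

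(d) Head o, the single child (V,∅,τ), and T = ∅, whenever graphs of type τ have Π.

Order the states by |D|. For each D, put the auxiliary states first, in order of j, and then the principal states. Put o last. By (3.6) and (3.7), this is a scheme. There are O(|𝒟||𝒦|n^k) triples, and each contributes O(n) states and rules. The stated bound follows from (3.4).

Call X ⊆ D *admissible* for (D,P) if G[X ∪ P], with P made into a clique, has treewidth less than k. We prove, by induction on |D|, that

(4.1) (D,P,τ) generates exactly the admissible sets X for which G[X ∪ P], with terminals P, has type τ.

Suppose first that (D,P,τ) generates X, using the triple θ = (D,K,Q). Then P = Q∖D and

X = (Q ∩ D) ∪ X₁ ∪ … ∪ X_t,

where X_j is generated by some (E_j,P_j,τ_j). By induction, X_j is admissible for (E_j,P_j) and gives type τ_j.

The sets X_j are pairwise apart, and the neighbors of X_j in Q lie in P_j. Hence G[X ∪ P] is obtained from G[Q] by gluing on the graphs G[X_j ∪ P_j] along the sets P_j. Rules (a)–(c) show that its type is τ.

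If Q is made into a clique, each of these gluings takes place along a clique, and each piece has treewidth less than k. So the resulting graph has treewidth less than k. As P ⊆ Q, the set X is admissible.

Conversely, let X be admissible for (D,P), and let it give type τ. Put F = X ∪ P. There is a triangulation H of G[F] in which P is a clique and no clique has more than k vertices. Take Ω from Theorem 3.1, and then K ∈ 𝒦 from (3.2). Put

Q = Ω ∩ F = K ∩ F.

This is a clique of H, so |Q| ≤ k. Since P ⊆ N(D) ⊆ Ω, we have Q∖D = P. By Theorem 3.2, the triple θ = (D,K,Q) was not discarded. Let E₁, …, E_t be its fixed division, and put X_j = X ∩ E_j.

Since X∖Q ⊆ D∖K, conditions (3.6)–(3.8) show that X is the disjoint union of Q ∩ D and the sets X_j. Each P_j lies in Q, and so is a clique of H. Thus H[X_j ∪ P_j] shows that X_j is admissible for (E_j,P_j).

By induction, X_j is generated by (E_j,P_j,τ_j), where τ_j is the type of G[X_j ∪ P_j]. Rule (a), then rule (b) for j = 1, …, t, and then rule (c) generate X from (D,P,τ). This proves (4.1).

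Taking D = V and P = ∅, and using rule (d), we obtain the theorem. ∎

We now use the following result of [1]. It is proved there for a class that contains both classes below, and for all k-colorable induced subgraphs G[F], which include those of treewidth less than k.

(4.2) *If G has no long hole, or has no induced path on five vertices, then G has a family of k-containers of size n^{O(k)}, and such a family can be computed in time n^{O(k)}.*

**THEOREM 4.2.** *Fix k and a finite-state property Π. Let G be an n-vertex graph that has no long hole, or has no induced path on five vertices. Suppose 𝒮(G) is nonempty.*

*(i) The convex hull of the incidence vectors of 𝒮(G) has an extended formulation of polynomial size, with coefficients 0, 1, −1, which can be constructed in polynomial time.*

*(ii) For rational vertex weights of either sign, a member of 𝒮(G) of greatest weight can be found in polynomial time.*

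*(iii) If 𝒮(G) is closed under subsets and contains all singletons, then both $\mathcal B$ and $\overline{\mathcal B}$ have formulations as in (i), and the value of the covering program (1.3) can be computed in strongly polynomial time.*

**Proof.** Apply Theorem 4.1 to the family in (4.2), and delete the states that generate nothing. Theorem 2.1 gives the formulations. Evaluating π* and retracing the rules that attain it gives (ii).

By Theorem 2.1, the value of (1.3) is that of a linear program of polynomial size whose matrix has entries 0, 1, −1. Tardos's algorithm [15] solves such programs in strongly polynomial time. ∎

## 5. COMBINATORIAL EXAMPLES

**Example 1. (Stable sets and cliques).** Take k = 1, and let Π always hold. Then 𝒮(G) is the family of stable sets. For graphs without long holes, Theorem 4.2 gives polynomial-size descriptions of the stable set polytope and of its anti-blocker. It also expresses the weighted fractional chromatic number as the value of one linear program of polynomial size.

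By complementation, the same holds for the clique matrix of any graph whose complement has no long hole. This extends all the cases in Example 3 of [9].

The anti-blocking matrix need not be a (0,1)-matrix. The complement of the seven-cycle has no long hole, and (½, …, ½) is an essential row of the anti-blocker of its stable set matrix.

**Example 2. (Pairs of (0,1)-matrices).** If G is perfect, its stable set polytope and its clique polytope form an anti-blocking pair [4, 9]. A scheme for either family then describes both polytopes. It is therefore enough that one of G and its complement have no long hole.

**Example 3. (Induced forests).** Take k = 2, and let Π always hold. For the graphs of Theorem 4.2 we obtain the convex hull of the induced forests and, by the substitution x → 1 − x, that of the feedback vertex sets. Here (1.3) is the fractional problem of covering the vertices by induced forests. With k = 3, the same applies to induced outerplanar subgraphs.

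**Example 4. (Families not closed under subsets).** Parts (i) and (ii) of Theorem 4.2 apply to the vertex sets of induced trees, of induced paths, and of induced matchings. They also apply to induced forests whose degrees are all odd. Each of these families has treewidth less than 2 and is defined by a sentence of counting monadic second-order logic.

**Example 5. (A limit of the method).** Small linear descriptions pass from one member of an anti-blocking pair to the other, but small schemes do not.

A scheme for the stable sets of G gives a circuit, with operations max and +, that computes the greatest weight of a stable set using O(n) gates for each rule. Korhonen [12] showed that such a circuit needs 2^{Ω(t/d)} gates if G has treewidth t and maximum degree d.

Take a cubic bipartite graph with treewidth Ω(n). Its clique matrix and stable set matrix form an anti-blocking pair. Its cliques have a scheme of linear size, since they can be listed. Every scheme for its stable sets has exponential size, and by Theorem 4.1 so does every family of 1-containers.
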